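# Can Patience Overcome Verification Bias? Only in Part.

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker (DM) supervises a machine that is either better or worse than she is, and she revises her belief about it only on tasks on which she acts. De Véricourt and Gurkan (2023) showed that a myopic DM may then hesitate forever about a better machine, or end up trusting a worse one. We remove the myopia assumption. Our DM has any discount factor $\delta<1$, may explore, and foresees her own biased updating. We assume that there are no payoff ties and that the better machine is both more sensitive and more specific. Three results then hold in every Markov equilibrium among her successive selves. First, both failures occur for exactly the same parameters as under myopia. Second, below the critical prevalence, hesitation causes a positive long-run loss per task, which converges to the value of an explicit linear program as $\delta\to1$. Third, when misplaced trust is possible, its probability from a fixed prior has exact order $1-\delta$. In that regime, the discounted loss with a better machine is $\kappa\log(1/(1-\delta))+O(1)$ for an explicit $\kappa>0$.

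*Key words:* machine accuracy, human in the loop, verification bias, exploration, dynamic learning

## 1. Introduction

Professionals who work with a prediction algorithm often have to judge its quality on the job. The evidence they collect depends on their own decisions. A physician, for instance, learns whether a diagnostic tool was right when she orders a biopsy, but rarely otherwise. If she evaluates the tool on the verified cases alone, she is subject to *verification bias*.

De Véricourt and Gurkan (2023) identify two consequences of this bias. When few tasks require action, the DM hesitates forever about a better machine (their Theorem 3). When many do, she may become convinced that a worse machine is better (their Theorem 4). Their DM optimizes each task separately, so she never acts in order to learn. This leaves open whether the failures come from the bias or from the absence of exploration.

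We answer this question for a DM who maximizes her discounted payoff and knows how her belief will be updated. Her preferences are not consistent over time, so we study Markov equilibria among her successive selves. The original model, with ties excluded and with the better machine superior in both sensitivity and specificity, is the case $\delta=0$. Our results hold in every such equilibrium, pure or mixed.

We first show that exploration does not shrink the set of parameters for which learning fails. The two prevalence thresholds of the myopic model are the same for every $\delta<1$ (Theorem 1).

The two failures respond to patience very differently, however. Below the lower threshold, hesitation costs at least a constant $\rho>0$ per task, and at most $\rho+O(\sqrt{1-\delta})$ (Theorem 2). Above the upper threshold, the probability of trusting a worse machine, starting from a fixed prior, has exact order $1-\delta$. The DM pays for this protection when the machine is in fact better, and we determine that cost up to a bounded term (Theorem 3).

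Finally, patience offers no such protection to a DM who plans as if she were unbiased (Proposition 1). Theorems 1–3 also extend to finitely many, possibly correlated, signals under three conditions (Theorem 4).

## 2. Literature Review

The closest work is de Véricourt and Gurkan (2023). We take from it the model, the thresholds $p^{\mathsf B}$ and $p^{\mathsf W}$, and the method of reading long-run beliefs from the drift of the log-odds at the two extremes. That method is related to the oscillating random walk of Kemperman (1974) and to Harrison et al. (2012). In the myopic model, the decision rule is known in closed form. Here it is a fixed point, and our main task is to control it uniformly in $\delta$.

Our work also relates to misspecified learning (Nyarko 1991, Esponda and Pouzo 2016, Bohren and Hauser 2021, Esponda et al. 2021, Fudenberg et al. 2021). Two papers in this stream combine exploration with a two-point prior. Fudenberg et al. (2017) characterize the limit beliefs of a forward-looking agent in continuous time, and show that patience can prevent convergence. Dai et al. (2026) classify beliefs under Thompson sampling in a misspecified bandit, and find linear regret when beliefs keep fluctuating. Both agents are Bayesian within a wrong model, and the second follows a prescribed algorithm. Our DM has the right model, and she optimizes knowing that her belief is not a martingale. To our knowledge, neither the constants $\rho$ and $\kappa$ nor the rate $1-\delta$ has been obtained for such a DM. For patient Bayesian learners with vanishing regret, see Fudenberg and He (2026).

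Our solution concept is the consistent planning of Strotz (1955). Piccione and Rubinstein (1997) discuss the time inconsistency caused by imperfect recall, and O'Donoghue and Rabin (1999) contrast sophisticated and naive agents. The constant $\kappa$ is a cost per unit of information, in the spirit of Chernoff (1959) and Lai and Robbins (1985). Our lower bound on the loss uses a change of measure, as theirs do.

## 3. Model Description

### 3.1. Single Decision Task

We write $\bar y=1-y$. A task either requires action ($\Theta=\mathsf A$), with probability $p$, or does not ($\Theta=\mathsf{NA}$). The DM observes $S=(S^{\mathsf H},S^{\mathsf M})\in\mathcal S=\{+,-\}^2$, which consists of her own signal and the machine's. The two are independent given $\Theta$. Her signal has sensitivity $\alpha^{\mathsf H}$ and specificity $\beta^{\mathsf H}$. A machine of type $\Gamma\in\{\mathsf B,\mathsf W\}$ has sensitivity $\alpha^\Gamma$ and specificity $\beta^\Gamma$. All these parameters lie in $(0,1)$, and

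$$\alpha^{\mathsf B}>\alpha^{\mathsf W},\qquad \beta^{\mathsf B}>\beta^{\mathsf W}.\tag{1}$$

Let $P^\Gamma(s,\theta)$ be the law of $(S,\Theta)$, with marginal $P^\Gamma(s)$. Acting pays $\bar r$ if $\Theta=\mathsf A$ and $-r$ otherwise, where $r\in(0,1)$. Not acting pays zero. Acting on signal $s$ therefore contributes

$$g^\Gamma(s)\triangleq\bar rP^\Gamma(s,\mathsf A)-rP^\Gamma(s,\mathsf{NA})$$

to the expected payoff. We impose the informativeness and substitution conditions of the original model, with ties excluded:

$$g^{\mathsf B}(s)\neq0\text{ has the sign of }s^{\mathsf M},\qquad g^{\mathsf W}(s)\neq0\text{ has the sign of }s^{\mathsf H}.\tag{2}$$

A *rule* $a\in[0,1]^{\mathcal S}$ gives the probability of acting on each signal. Rule $a^{\mathsf M}=1_{\{g^{\mathsf B}>0\}}$ follows the machine, and rule $a^{\mathsf H}=1_{\{g^{\mathsf W}>0\}}$ follows the human. The *loss* of a rule, relative to a DM who knows $\Gamma$, is

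$$R^{\mathsf B}(a)\triangleq\sum_s|g^{\mathsf B}(s)|\,|a(s)-a^{\mathsf M}(s)|,\qquad R^{\mathsf W}(a)\triangleq\sum_s|g^{\mathsf W}(s)|\,|a(s)-a^{\mathsf H}(s)|.\tag{3}$$

Note that $R^\Gamma(a)=R^\Gamma(0)-\sum_sa(s)g^\Gamma(s)$ and $0\le R^\Gamma\le1$.

### 3.2. Repeated Tasks and Verification Bias

Tasks $t=1,2,\dots$ are i.i.d. given $\Gamma$. Let $b_t$ be the DM's belief that $\Gamma=\mathsf B$ after task $t$, and let $L_t=\log(b_t/\bar b_t)$. She observes $\Theta_t$, and updates her belief, only if she acts:

$$L_t=L_{t-1}+1_{\{\text{she acts on task }t\}}\,\ell(S_t,\Theta_t),\qquad \ell(s,\theta)\triangleq\log\frac{P^{\mathsf B}(s,\theta)}{P^{\mathsf W}(s,\theta)}.\tag{4}$$

The *drift*, the *verification rate* and the *imbalance* of a rule are, respectively,

$$D^\Gamma(a)\triangleq\sum_{s,\theta}a(s)P^\Gamma(s,\theta)\ell(s,\theta),\qquad \pi^\Gamma(a)\triangleq\sum_sa(s)P^\Gamma(s),\qquad N(a)\triangleq\pi^{\mathsf B}(a)-\pi^{\mathsf W}(a).$$

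We call $a$ *balanced* if $N(a)=0$. Under a balanced rule, the fact that a task goes unverified is no evidence about the machine. The prevalence thresholds are

$$p^\Gamma\triangleq\frac{\bar\beta^\Gamma\log(\bar\beta^{\mathsf W}/\bar\beta^{\mathsf B})}{\alpha^\Gamma\log(\alpha^{\mathsf B}/\alpha^{\mathsf W})+\bar\beta^\Gamma\log(\bar\beta^{\mathsf W}/\bar\beta^{\mathsf B})}.$$

**Lemma 1.** *(i) $\ell(s,\mathsf A)\,\ell(s,\mathsf{NA})<0$ for every $s$. (ii) $D^{\mathsf W}(a)<N(a)<D^{\mathsf B}(a)$ for every $a\ne0$. (iii) Rule $a^{\mathsf H}$ is balanced. (iv) $D^\Gamma(a^{\mathsf M})$ has the sign of $p-p^\Gamma$, and $p^{\mathsf B}<p^{\mathsf W}$.*

### 3.3. The Forward-Looking DM

The belief is all that the DM carries from one task to the next. A *strategy* $\sigma$ thus assigns a rule $\sigma(x)$ to each log-odds $x\in\mathbb R$, and task $t+1$ is handled with $\sigma(L_t)$. For a discount factor $\delta\in[0,1)$, the discounted loss under type $\Gamma$ is

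$$V^\Gamma(x)\triangleq\mathbb E^\Gamma\Big[\sum_{t\ge0}\delta^tR^\Gamma(\sigma(L_t))\,\Big|\,L_0=x\Big].$$

A DM with log-odds $x$ who sees $s$ weighs the pairs $(\mathsf B,\theta)$ and $(\mathsf W,\theta)$ in proportion to $e^xP^{\mathsf B}(s,\theta)$ and $P^{\mathsf W}(s,\theta)$. She anticipates that her belief will follow (4) and that her future selves will use $\sigma$. Her gain from acting is then a positive multiple of

$$e^x\Delta^{\mathsf B}(x,s)+\Delta^{\mathsf W}(x,s),\tag{5}$$

where

$$\Delta^\Gamma(x,s)\triangleq g^\Gamma(s)-\delta\sum_\theta P^\Gamma(s,\theta)\big[V^\Gamma(x+\ell(s,\theta))-V^\Gamma(x)\big].$$

Strategy $\sigma$ is a (Markov) *equilibrium* if, for all $x$ and $s$, it acts when (5) is positive and does not act when (5) is negative. For $\delta=0$, this is the decision rule of de Véricourt and Gurkan (2023), up to tie-breaking.

**Lemma 2.** *An equilibrium exists for every $\delta\in[0,1)$.*

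We fix an arbitrary $\underline b\in(0,1)$ and consider priors $b_0\in[\underline b,1)$. The letters $c$ and $C$ denote positive constants that depend only on $P^{\mathsf B}$, $P^{\mathsf W}$, $r$ and $\underline b$. In particular, they do not depend on $\delta$, $b_0$ or the equilibrium. Their values may change from line to line.

## 4. Learning with Exploration

Conditions (1)–(2) are in force throughout this section.

### 4.1. When Learning Fails

**Theorem 1.** *For every $\delta\in[0,1)$ and every equilibrium, the following hold.*

1. *Let $\Gamma=\mathsf B$. If $p\le p^{\mathsf B}$, then $\liminf b_t=0$ and $\limsup b_t=1$ almost surely. If $p>p^{\mathsf B}$, then $b_t\to1$ almost surely.*
2. *Let $\Gamma=\mathsf W$. If $p\le p^{\mathsf W}$, then $b_t\to0$ almost surely. If $p>p^{\mathsf W}$, then $b_t$ converges almost surely to a Bernoulli random variable that takes both values with positive probability.*

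The case $\delta=0$ gives Theorems 3–4 of de Véricourt and Gurkan (2023). The thresholds do not move because the DM stops exploring once her belief is extreme enough. How extreme it must be depends on $\delta$, so patience can still change the severity of each failure.

### 4.2. When the Machine Is Better

If $p<p^{\mathsf B}$, following the better machine erodes the DM's belief in it. The lowest loss at which she can stop this erosion is

$$\rho\triangleq\min\big\{R^{\mathsf B}(a):a\in[0,1]^{\mathcal S},\ D^{\mathsf B}(a)\ge0\big\}.\tag{6}$$

This is a fractional knapsack problem. Starting from $a^{\mathsf M}$, one reverses the decisions that lower the drift, in increasing order of loss per unit of drift gained, until the drift is zero.

Let $\hat a_n\triangleq\frac1n\sum_{t<n}\sigma(L_t)$. Since $R^{\mathsf B}$ is affine, $R^{\mathsf B}(\hat a_n)$ is the average loss over the first $n$ tasks.

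**Theorem 2.** *Let $\Gamma=\mathsf B$ and $p<p^{\mathsf B}$. Then $\rho>0$. For every $\delta\in[0,1)$ and every equilibrium, almost surely, all limit points of $\hat a_n$ are feasible in (6), and*

$$\rho\ \le\ \liminf_{n\to\infty}R^{\mathsf B}(\hat a_n)\ \le\ \limsup_{n\to\infty}R^{\mathsf B}(\hat a_n)\ \le\ \rho+C\sqrt{1-\delta}.$$

By compactness, the DM's long-run behavior approaches the solution set of (6) as $\delta\to1$.

For example, let $\alpha^{\mathsf H}=\beta^{\mathsf H}=0.8$, $\alpha^{\mathsf B}=\beta^{\mathsf B}=0.9$ and $\alpha^{\mathsf W}=\beta^{\mathsf W}=0.7$, so that $p^{\mathsf B}\approx0.33$ and $p^{\mathsf W}\approx0.65$. With $p=r=0.2$, the better machine is worth $R^{\mathsf B}(a^{\mathsf H})=0.032$ per task, and $\rho\approx0.011$. A very patient DM thus forfeits about 35% of the machine's value. She overrides about 70% of the positive prescriptions that conflict with her own signal.

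### 4.3. When the Machine Is Worse

If $p>p^{\mathsf W}$, following the machine raises the DM's belief in it, whatever its type. Define

$$\kappa\triangleq\min\Big\{\frac{R^{\mathsf B}(a)}{D^{\mathsf B}(a)}:a\in[0,1]^{\mathcal S},\ a\neq0,\ N(a)=0\Big\}.\tag{7}$$

This is the lowest loss per unit of log-odds among balanced rules.

**Theorem 3.** *Let $p>p^{\mathsf W}$ and $z\triangleq(1-\delta)\,b_0/\bar b_0$. Then $\kappa>0$. For every $\delta\in[0,1)$, every $b_0\in[\underline b,1)$ and every equilibrium,*

$$c\min\{1,z\}\ \le\ \mathbb P^{\mathsf W}(b_t\to1)\ \le\ C\min\{1,z\},$$

$$\big|V^{\mathsf B}(L_0)-\kappa\max\{0,\log(1/z)\}\big|\le C,\qquad V^{\mathsf W}(L_0)\le C\,b_0/\bar b_0.$$

For a fixed prior, misplaced trust thus has probability of exact order $1-\delta$, and the loss with a worse machine stays bounded as $\delta\to1$. The cost of caution appears when the machine is better. Up to a bounded term, the DM then loses what it would cost to raise her odds to $1/(1-\delta)$ with the cheapest balanced rule. In the example above with $p=r=0.8$, this rule acts whenever either signal is positive, and $\kappa\approx0.164$.

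The proof does not solve for the equilibrium. Deviations to balanced rules bound $V^{\mathsf B}+e^{-x}V^{\mathsf W}$ from above. The dual of (7) bounds $V^{\mathsf B}$ from below in terms of the probability of misplaced trust. The leading terms of the two bounds cancel, and what remains determines the order of that probability.

## 5. Extensions

### 5.1. A DM Who Overlooks Her Bias

Consider an unbiased Bayesian, who also updates on the signals of unverified tasks. A *naive* DM uses an optimal stationary policy of this Bayesian, while her actual belief follows (4).

**Proposition 1.** *Assume (1)–(2). For every $\delta\in[0,1)$, the conclusions of Theorem 1 and the lower bound in Theorem 2 hold for a naive DM. Moreover, if $p>p^{\mathsf W}$, then $\mathbb P^{\mathsf W}(b_t\to1)\ge c$.*

The proof also shows that the unbiased Bayesian's discounted loss is bounded in $\delta$. The unbounded losses in Theorems 2–3 are therefore due to the bias.

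### 5.2. Richer Signals

Let $\mathcal S$ be any finite set, and let $P^{\mathsf B}$ and $P^{\mathsf W}$ be strictly positive distributions on $\mathcal S\times\{\mathsf A,\mathsf{NA}\}$. Define $a^{\mathsf M}=1_{\{g^{\mathsf B}>0\}}$ and $a^{\mathsf H}=1_{\{g^{\mathsf W}>0\}}$ as before. Replace (1)–(2) with the following conditions.

- (a) No $g^\Gamma(s)$ is zero, and $a^{\mathsf H}\notin\{0,a^{\mathsf M}\}$.
- (b) For each $\theta$, the sum $\sum_sa^{\mathsf H}(s)P^\Gamma(s,\theta)$ does not depend on $\Gamma$.
- (c) $\ell(s,\mathsf A)\,\ell(s,\mathsf{NA})<0$ for every $s$.

Condition (b) holds if the law of $(S^{\mathsf H},\Theta)$ does not depend on $\Gamma$ and the worse machine is best ignored. Human and machine errors may be correlated.

**Theorem 4.** *Under (a)–(c), Lemma 2 and Theorems 1–3 hold once each comparison of $p$ with $p^\Gamma$ is replaced by the same comparison of $D^\Gamma(a^{\mathsf M})$ with $0$.*

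## 6. Conclusion

In this model, myopia causes neither hesitation nor misplaced trust, since both survive at every discount factor. A patient DM who understands her bias makes misplaced trust rare. When $p<p^{\mathsf B}$, however, she still gives up a fixed share of a better machine's value.

Our analysis is limited to two machine types and to strategies that depend on the belief alone. We do not determine the constant in front of $1-\delta$ in Theorem 3, and we do not claim that the rate in Theorem 2 is tight.

## Appendix A: Equilibrium Decisions

Throughout the appendices, $\varepsilon\triangleq1-\delta$, $\Lambda\triangleq\log(1/\varepsilon)$ and $x^\pm\triangleq\max\{\pm x,0\}$. The smallest and largest values of $|\ell|$ are $\ell_{\min}$ and $\ell_{\max}$. We use standard martingale results and the ergodic theorem (Durrett 2019).

We also use two facts about a random walk whose i.i.d. steps are bounded and not identically zero (Gut 2009, Chapter 2). If the mean step is nonpositive, the walk's lower limit is almost surely $-\infty$. If it is positive, the walk tends to $\infty$ almost surely, and with positive probability it never falls below its starting point.

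**Proof of Lemma 1.** If $s^{\mathsf M}=+$, then $\ell(s,\mathsf A)=\log(\alpha^{\mathsf B}/\alpha^{\mathsf W})$ and $\ell(s,\mathsf{NA})=\log(\bar\beta^{\mathsf B}/\bar\beta^{\mathsf W})$. If $s^{\mathsf M}=-$, the two values are $\log(\bar\alpha^{\mathsf B}/\bar\alpha^{\mathsf W})$ and $\log(\beta^{\mathsf B}/\beta^{\mathsf W})$. Thus (1) gives (i).

For distinct $u,v>0$, we have $v\log(u/v)<u-v<u\log(u/v)$. Taking $u=P^{\mathsf B}(s,\theta)$ and $v=P^{\mathsf W}(s,\theta)$, and summing with weights $a(s)$, gives (ii). Part (iii) holds because the law of $S^{\mathsf H}$ does not depend on $\Gamma$. Finally,

$$D^\Gamma(a^{\mathsf M})=p\alpha^\Gamma\log(\alpha^{\mathsf B}/\alpha^{\mathsf W})-\bar p\bar\beta^\Gamma\log(\bar\beta^{\mathsf W}/\bar\beta^{\mathsf B}),$$

which, together with $\alpha^{\mathsf B}/\bar\beta^{\mathsf B}>\alpha^{\mathsf W}/\bar\beta^{\mathsf W}$, gives (iv). Q.E.D.

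**Proof of Lemma 2.** With the product topology, the set of strategies is a nonempty compact convex subset of a locally convex Hausdorff space. For fixed $x$, each partial sum of the series $V^\Gamma(x)$ is a polynomial in finitely many coordinates of $\sigma$, and the series converges uniformly. Hence (5) is continuous in $\sigma$.

Map $\sigma$ to the set of strategies that obey the signs of (5), computed under $\sigma$. This correspondence has nonempty convex values and a closed graph. Any such correspondence on such a set has a fixed point (Glicksberg 1952), which is an equilibrium. Q.E.D.

Before proving the theorems, we derive the inequality on which they rest. For a rule $a$ and a function $f$, let

$$T^\Gamma_af(x)\triangleq f(x)+\sum_{s,\theta}a(s)P^\Gamma(s,\theta)\big[f(x+\ell(s,\theta))-f(x)\big]$$

be the expected value of $f$ after one task. We write $T^\Gamma_\sigma f(x)$ for $T^\Gamma_{\sigma(x)}f(x)$. Then

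$$V^\Gamma(x)=R^\Gamma(\sigma(x))+\delta T^\Gamma_\sigma V^\Gamma(x),\qquad 0\le V^\Gamma\le1/\varepsilon.\tag{8}$$

Because $P^{\mathsf W}e^\ell=P^{\mathsf B}$, any function $F(x)=e^xf(x)$ satisfies

$$e^{-x}\,T^{\mathsf W}_aF(x)=T^{\mathsf B}_af(x)+N(a)f(x).\tag{9}$$

Let $I(a)\triangleq\frac12\sum_{s,\theta}a(s)\big(\sqrt{P^{\mathsf B}(s,\theta)}-\sqrt{P^{\mathsf W}(s,\theta)}\big)^2$, which is positive for $a\neq0$. Direct computation gives

$$\begin{aligned}T^{\mathsf B}_ae^{-x}&=(1-N(a))\,e^{-x},\\ T^{\mathsf B}_ae^{-x/2}&=(1-I(a)-N(a)/2)\,e^{-x/2},\\ T^{\mathsf W}_ae^{x/2}&=(1-I(a)+N(a)/2)\,e^{x/2}.\end{aligned}\tag{10}$$

Now fix an equilibrium, and define

$$\psi(x)\triangleq e^{-x}V^{\mathsf W}(x),\qquad \Psi(x)\triangleq V^{\mathsf B}(x)+\psi(x).$$

The expression

$$R^{\mathsf B}(a)+\delta T^{\mathsf B}_aV^{\mathsf B}(x)+e^{-x}\big[R^{\mathsf W}(a)+\delta T^{\mathsf W}_aV^{\mathsf W}(x)\big]\tag{11}$$

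is affine in $a$, and the coefficient of $a(s)$ is $-e^{-x}$ times (5). Hence $\sigma(x)$ minimizes (11), and the minimum is $\Psi(x)$ by (8). Using (9), we obtain for all $x$ and $a$

$$\Psi(x)\le R^{\mathsf B}(a)+e^{-x}R^{\mathsf W}(a)+\delta T^{\mathsf B}_a\Psi(x)+\delta N(a)\psi(x).\tag{12}$$

When $N(a)\le0$, the last term can be dropped. One-task deviations to such rules can therefore be chained, even though the selves disagree. Taking $a=a^{\mathsf M}$ in (11) and bounding the bracket by $1/\varepsilon$ also gives

$$V^{\mathsf B}(x)\le\delta T^{\mathsf B}_{a^{\mathsf M}}V^{\mathsf B}(x)+e^{-x}/\varepsilon.\tag{13}$$

**Lemma 3.** *Every equilibrium satisfies the following.*

*(i) $\Psi(x)\le R^{\mathsf B}(a^{\mathsf H})/\varepsilon$ for all $x$.*

*(ii) $\pi^{\mathsf B}(\sigma(x))\ge c/(1+V^{\mathsf B}(x))$ for all $x$.*

*(iii) $\sigma(x)=a^{\mathsf H}$ for all $x\le-\Lambda-C$.*

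*(iv) $\sigma(x)=a^{\mathsf M}$ for all sufficiently large $x$.*

**Proof of Lemma 3.** (i) With $a=a^{\mathsf H}$, inequality (12) reads

$$\Psi\le R^{\mathsf B}(a^{\mathsf H})+\delta T^{\mathsf B}_{a^{\mathsf H}}\Psi.\tag{14}$$

We have $\Psi(x)\le(1+e^{-x})/\varepsilon$, and $T^{\mathsf B}_{a^{\mathsf H}}$ leaves this bound unchanged by (10). The remainder after $n$ iterations of (14) is thus at most $\delta^n(1+e^{-x})/\varepsilon$, which tends to zero.

(ii) Let $\pi=\pi^{\mathsf B}(\sigma(x))$. Since $T^{\mathsf B}_\sigma V^{\mathsf B}(x)\ge(1-\pi)V^{\mathsf B}(x)$, equation (8) and part (i) give

$$R^{\mathsf B}(\sigma(x))\le(\varepsilon+\pi)V^{\mathsf B}(x)\le R^{\mathsf B}(a^{\mathsf H})+\pi V^{\mathsf B}(x).$$

Also $R^{\mathsf B}(\sigma(x))\ge R^{\mathsf B}(0)-\pi$, because $g^{\mathsf B}(s)\le P^{\mathsf B}(s)$. The payoff of $a^{\mathsf H}$ does not depend on $\Gamma$, so

$$\pi\,(1+V^{\mathsf B}(x))\ge R^{\mathsf B}(0)-R^{\mathsf B}(a^{\mathsf H})=\sum_sa^{\mathsf H}(s)g^{\mathsf B}(s)=\sum_sa^{\mathsf H}(s)g^{\mathsf W}(s)>0.\tag{15}$$

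(iii) Part (i) gives $V^{\mathsf W}(y)\le e^y/\varepsilon$ for all $y$. Hence (5) differs from $g^{\mathsf W}(s)$ by at most $Ce^x/\varepsilon$, and it has the sign of $g^{\mathsf W}(s)$ for $x\le-\Lambda-C$.

(iv) Iterating (13) $n$ times gives $V^{\mathsf B}(x)\le(ne^{n\ell_{\max}-x}+\delta^n)/\varepsilon$. Letting $x\to\infty$ and then $n\to\infty$ shows that $V^{\mathsf B}(x)\to0$. Hence $e^{-x}$ times (5) converges to $g^{\mathsf B}(s)\neq0$. Q.E.D.

## Appendix B: Long-Run Beliefs

We first give two lemmas that do not require $\sigma$ to be an equilibrium. The first follows the drift argument of de Véricourt and Gurkan (2023), but allows arbitrary nonzero rules at intermediate beliefs.

**Lemma 4.** *Suppose that $\sigma(x)\ne0$ for all $x$, that $\sigma(x)=a^{\mathsf H}$ for all sufficiently negative $x$, and that $\sigma(x)=a^{\mathsf M}$ for all $x\ge K$. Then the conclusions of Theorem 1 hold. If $p>p^{\mathsf W}$, then $q(x)\triangleq\mathbb P^{\mathsf W}(L_t\to\infty\mid L_0=x)$ satisfies*

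$$q(x)\ge c\,e^{-C(K-x)^+}\quad\text{for all }x,\tag{16}$$

*where $c$ and $C$ do not depend on $\sigma$ or $K$.*

**Proof of Lemma 4.** Let $\eta>0$ be the minimum of $P^\Gamma(\theta\mid s)$ over $\Gamma$, $s$ and $\theta$. From any state, a verification eventually occurs. By Lemma 1(i), it raises the log-odds by at least $\ell_{\min}$ with probability at least $\eta$. From $x$, the process therefore reaches $[y,\infty)$ with probability at least

$$\eta^{\lceil(y-x)^+/\ell_{\min}\rceil}.\tag{17}$$

The symmetric bound holds for downward moves. By Lévy's zero-one law, almost every path that visits some bounded interval infinitely often is unbounded in both directions. Since jumps are bounded, almost every path tends to $\infty$, tends to $-\infty$, or is unbounded in both directions.

On $[K,\infty)$, the process moves as a random walk with mean step $D^\Gamma(a^{\mathsf M})$. If this mean is nonpositive, the process cannot remain there forever, so $L_t\to\infty$ has probability zero. If it is positive, then $L_t\to\infty$ with probability at least $c$ from every $x\ge K$. In that case, (17) gives the bound (16) under type $\Gamma$, and Lévy's law shows that $L_t\to\infty$ on almost every path that is unbounded above.

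The same reasoning applies at the lower end, where $D^{\mathsf W}(a^{\mathsf H})<0<D^{\mathsf B}(a^{\mathsf H})$ by Lemma 1. Under $\mathsf B$, the limit $-\infty$ has probability zero. Under $\mathsf W$, it has positive probability and occurs on almost every path that is unbounded below. Lemma 1(iv) now yields the four cases. Q.E.D.

**Lemma 5.** *Let $\Gamma=\mathsf B$, and suppose that $\sigma(x)=a^{\mathsf H}$ for all $x\le-k$, where $k\ge0$. There is a nonnegative stationary ergodic sequence $(Y_t)$ such that $\mathbb P(Y_t\ge y)\le e^{-y}$ for $y\ge0$, and*

$$L_t^-\le k+C+Y_t\quad\text{for all }t\ge0.$$

*Consequently, $\liminf L_n/n\ge0$ and $\limsup\frac1n\sum_{t<n}L_t^-\le k+C$ almost surely.*

**Proof of Lemma 5.** We use the construction of Loynes (1962). Extend the i.i.d. sequence $\xi_t=a^{\mathsf H}(S_t)\ell(S_t,\Theta_t)$ to $t\in\mathbb Z$, and set

$$Y_t=\sup_{n\ge0}\Big(-\sum_{j=0}^{n-1}\xi_{t-j}\Big).$$

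By (10), $\mathbb E^{\mathsf B}e^{-\xi_t}=1$. The tail bound thus follows from the maximal inequality for nonnegative martingales. Note also that $Y_t\ge Y_{t-1}-\xi_t$.

Let $m=\max\{k+\ell_{\max},-L_0\}\le k+C$. We show by induction that $L_t\ge-m-Y_t$, which is clear for $t=0$. If $L_{t-1}>-k$, then $L_t\ge-m$. Otherwise, $L_t=L_{t-1}+\xi_t\ge-m-Y_{t-1}+\xi_t\ge-m-Y_t$.

Finally, $Y_n/n\to0$ by the Borel–Cantelli lemma, and $\frac1n\sum_{t<n}Y_t\to\mathbb EY_0\le1$ by the ergodic theorem. Q.E.D.

**Proof of Theorem 1.** By Lemma 3(ii)–(iv), every equilibrium satisfies the hypotheses of Lemma 4. Q.E.D.

## Appendix C: The Cost of Hesitation

**Proof of Theorem 2.** The feasible set of (6) is compact and contains $a^{\mathsf H}$. It excludes $a^{\mathsf M}$, the only zero of $R^{\mathsf B}$, so $\rho>0$. Let $a^\circ$ solve (6). Then $D^{\mathsf B}(a^\circ)=0$, since otherwise a small move toward $a^{\mathsf M}$ would be feasible and would lower the loss. By Lemma 1(ii), $N(a^\circ)\le0$.

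*Step 1 (lower bound).* The process $L_n-L_0-nD^{\mathsf B}(\hat a_n)$ is a martingale with bounded increments, so it is $o(n)$ almost surely. By Lemmas 3(iii) and 5, $\liminf D^{\mathsf B}(\hat a_n)\ge0$. Every limit point of $\hat a_n$ is therefore feasible in (6), and $\liminf R^{\mathsf B}(\hat a_n)\ge\rho$.

*Step 2 (discounted loss).* We show that

$$V^{\mathsf B}(x)\le\rho/\varepsilon+C(\varepsilon^{-1/2}+x^-)\quad\text{for all }x.\tag{18}$$

Let $X_t$ be the log-odds process under $\mathsf B$ that starts at $x$, uses $a^\circ$ on $[\Lambda,\infty)$, and uses $a^{\mathsf H}$ below $\Lambda$. Both rules have $N\le0$. Moreover, $R^{\mathsf W}(a^{\mathsf H})=0$, and $e^{-y}R^{\mathsf W}(a^\circ)\le\varepsilon$ for $y\ge\Lambda$. Thus (12) gives

$$\Psi(X_t)\le\rho+\varepsilon+1_{\{X_t<\Lambda\}}+\delta\,\mathbb E[\Psi(X_{t+1})\mid X_t].$$

Since $\Psi$ is bounded by Lemma 3(i), we obtain

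$$\Psi(x)\le\rho/\varepsilon+1+J,\qquad J\triangleq\sum_{t\ge0}\delta^t\,\mathbb P(X_t<\Lambda).$$

The drift of $X$ is $D^{\mathsf B}(a^{\mathsf H})>0$ below $\Lambda$ and zero elsewhere. Summation by parts gives

$$D^{\mathsf B}(a^{\mathsf H})\,J=\sum_{t\ge0}\delta^t\,\mathbb E[X_{t+1}-X_t]=\varepsilon\sum_{t\ge0}\delta^t\,\mathbb E[X_{t+1}-x].$$

Let $U_t=(X_t-\Lambda)^+$. If $X_t\ge\Lambda$, the next step has mean zero. If $X_t<\Lambda$, then $U_{t+1}\le\ell_{\max}$. In both cases, $\mathbb E[U_{t+1}^2\mid X_t]\le U_t^2+\ell_{\max}^2$. Hence $\mathbb EU_t\le U_0+\ell_{\max}\sqrt t$, and

$$\mathbb E[X_t-x]\le\mathbb EU_t+\Lambda-x\le(\Lambda-x)^++\ell_{\max}\sqrt t.$$

By Jensen's inequality, $\varepsilon\sum_t\delta^t\sqrt{t+1}\le\varepsilon^{-1/2}$. Since $\Lambda\le2\varepsilon^{-1/2}$, we get $J\le C(\varepsilon^{-1/2}+x^-)$, which proves (18).

*Step 3 (average loss).* The function $V^{\mathsf B}$ is bounded. By (8) and the strong law for martingales, almost surely,

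$$\sum_{t<n}R^{\mathsf B}(\sigma(L_t))=\sum_{t<n}\big[V^{\mathsf B}(L_t)-\delta V^{\mathsf B}(L_{t+1})\big]+o(n)=\varepsilon\sum_{t<n}V^{\mathsf B}(L_t)+o(n).$$

We insert (18) and apply Lemma 5 with $k=\Lambda+C$. This yields

$$\limsup R^{\mathsf B}(\hat a_n)\le\rho+C\sqrt\varepsilon+C\varepsilon(1+\Lambda)\le\rho+C\sqrt\varepsilon.$$

Q.E.D.

## Appendix D: The Probability of Misplaced Trust

In this appendix $p>p^{\mathsf W}$, so Lemma 1 gives $0<D^{\mathsf W}(a^{\mathsf M})<N(a^{\mathsf M})<D^{\mathsf B}(a^{\mathsf M})$. We begin with the dual of (7).

**Lemma 6.** *The minimum in (7) is attained at a rule $a^*$, and $\kappa>0$. Moreover, there is $\mu>0$ such that*

$$R^{\mathsf B}(a)\ge\kappa D^{\mathsf B}(a)-\mu N(a)\quad\text{for every rule }a.\tag{19}$$

**Proof of Lemma 6.** Balanced rules form a compact polytope that contains $a^{\mathsf H}$ but not $a^{\mathsf M}$, so $R^{\mathsf B}$ is bounded away from zero on it. The ratio in (7) is positive and continuous away from $a=0$, and it tends to $\infty$ as $a\to0$. This proves the first claim.

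The minimum of $R^{\mathsf B}-\kappa D^{\mathsf B}$ over balanced rules is thus zero. Linear programming duality provides a multiplier $\mu\in\mathbb R$ for the constraint $N(a)=0$ such that (19) holds. Taking $a=a^{\mathsf M}$ gives $\mu N(a^{\mathsf M})\ge\kappa D^{\mathsf B}(a^{\mathsf M})>0$, so $\mu>0$. Q.E.D.

**Proof of Theorem 3.** Let $q$ be as in Lemma 4, and define

$$\phi(x)\triangleq\frac{q(x)}{\varepsilon e^x}.$$

Then $\mathbb P^{\mathsf W}(b_t\to1)=z\,\phi(L_0)$. We proceed in five steps.

*Step 1 (where exploration stops).* Iterating (13) and using the first identity in (10) gives

$$V^{\mathsf B}(x)\le\frac{e^{-x}}{\varepsilon N(a^{\mathsf M})}.$$

Hence $e^{-x}$ times (5) differs from $g^{\mathsf B}(s)$ by at most $Ce^{-x}/\varepsilon$. There is therefore a constant $C_1>0$ such that $\sigma(x)=a^{\mathsf M}$ for all $x\ge K\triangleq\Lambda+C_1$. Under $\mathsf W$, a process that starts in $[K,\infty)$ stays there forever and tends to $\infty$ with probability at least $c$. On this event, it loses $R^{\mathsf W}(a^{\mathsf M})>0$ on each task. Consequently,

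$$\Psi(x)\le C,\qquad q(x)\ge c,\qquad V^{\mathsf W}(x)\ge c/\varepsilon\qquad\text{for all }x\ge K.\tag{20}$$

If $L_0\ge K$, then $z\ge1$ and (20) proves the theorem. We assume from now on that $L_0<K$. Recall that $L_0\ge-C$, because $b_0\ge\underline b$.

*Step 2 (upper bounds on the loss).* We show that, for all $x<K$,

$$\Psi(x)\le C(1+K-x),\tag{21}$$

$$\Psi(x)\le\kappa(K-x)+C(1+e^{-x/2}).\tag{22}$$

Under $\mathsf B$ and rule $a^{\mathsf H}$, the expected time to reach $[K,\infty)$ from $x$ is at most $(K+\ell_{\max}-x)/D^{\mathsf B}(a^{\mathsf H})$. Since $\Psi$ is bounded and nonnegative, optional stopping in (14), together with (20), gives (21).

For (22), let $a_y=a^*$ for $y\ge0$ and $a_y=a^{\mathsf H}$ for $y<0$. Both rules are balanced and have positive drift. For every $y$,

$$R^{\mathsf B}(a_y)+e^{-y}R^{\mathsf W}(a_y)\le\kappa D^{\mathsf B}(a_y)+e^{-y/2}.$$

For $y\ge0$, this holds because $R^{\mathsf B}(a^*)=\kappa D^{\mathsf B}(a^*)$. For $y<0$, the left side is at most $1$.

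Let $X_t$ start at $x$ and follow these rules under $\mathsf B$. Its hitting time $\tau'$ of $[K,\infty)$ has finite mean. By (10), $\mathbb Ee^{-X_t/2}\le(1-\gamma)^te^{-x/2}$, where $\gamma=\min\{I(a^*),I(a^{\mathsf H})\}>0$. Optional stopping in (12) now gives

$$\Psi(x)\le\kappa\,\mathbb E[X_{\tau'}-x]+e^{-x/2}/\gamma+\mathbb E\Psi(X_{\tau'}).$$

Since $K\le X_{\tau'}\le K+\ell_{\max}$, inequality (22) follows from (20).

*Step 3 (lower bound on the loss).* We show that

$$V^{\mathsf B}(L_0)\ge\kappa(K-L_0)-\mu\log\phi(L_0)-C.\tag{23}$$

By (16), $\phi>0$ and

$$\log\phi(y)\ge-C\big(1+(K-y)^+\big)\quad\text{for all }y\le K+\ell_{\max}.\tag{24}$$

The Markov property gives $q=T^{\mathsf W}_\sigma q$. By (9), with $a=\sigma(x)$, this is equivalent to

$$\sum_{s,\theta}a(s)P^{\mathsf B}(s,\theta)\Big[\frac{\phi(x+\ell(s,\theta))}{\phi(x)}-1\Big]=-N(a).$$

Since $\log u\le u-1$, it follows that $T^{\mathsf B}_\sigma\log\phi(x)-\log\phi(x)\le-N(\sigma(x))$. Define $F(x)\triangleq\kappa(x-K)+\mu\log\phi(x)$. Then (19) yields

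$$R^{\mathsf B}(\sigma(x))\ge T^{\mathsf B}_\sigma F(x)-F(x).\tag{25}$$

Consider the equilibrium process under $\mathsf B$, and let $\tau$ be its hitting time of $[K,\infty)$. Let $\zeta\ge1$ be an independent time with $\mathbb P(\zeta>t)=\delta^t$, and let $\nu=\min\{\tau,\zeta\}$. For fixed $\delta$, the function $|F|$ grows at most linearly, by (16) and $q\le1$. Jumps are bounded and $\zeta$ has all moments, so optional stopping applies at $\nu$. From (25),

$$V^{\mathsf B}(L_0)\ge\mathbb E\sum_{t<\nu}R^{\mathsf B}(\sigma(L_t))\ge\mathbb EF(L_\nu)-F(L_0).\tag{26}$$

To obtain (23), it remains to show that $\mathbb EF(L_\nu)\ge-C$.

By (3) and the linearity of $D^{\mathsf B}$, every rule satisfies $D^{\mathsf B}(a^{\mathsf M})\le D^{\mathsf B}(a)+CR^{\mathsf B}(a)$. Summing up to $\nu$ and using (21), we get

$$D^{\mathsf B}(a^{\mathsf M})\,\mathbb E\nu\le\mathbb E[L_\nu-L_0]+CV^{\mathsf B}(L_0)\le C(1+\Lambda).$$

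Therefore

$$\mathbb P(\zeta\le\tau)=\sum_{t\ge0}\varepsilon\delta^t\,\mathbb P(\tau>t)=\varepsilon\,\mathbb E\nu\le C\varepsilon(1+\Lambda).$$

The quantity $(K-L_\nu)^+$ is zero unless $\zeta<\tau$. On that event, Lemmas 3(iii) and 5 bound it by $3\Lambda+C+(Y_\zeta-\Lambda)^+$. Since $\zeta$ is independent of $(Y_t)$,

$$\mathbb E(K-L_\nu)^+\le C\varepsilon(1+\Lambda)^2+e^{-\Lambda}\le C.$$

By (24), $F(L_\nu)\ge-C(1+(K-L_\nu)^+)$. Hence $\mathbb EF(L_\nu)\ge-C$, and (23) follows.

*Step 4 (from discounted loss to misplaced trust).* We show that

$$q(x)\le C\varepsilon\,(1+V^{\mathsf W}(x))\quad\text{for all }x.\tag{27}$$

This is immediate if $\delta<1/2$, so let $\delta\ge1/2$. The probability $q$ counts errors that occur arbitrarily late, whereas $V^{\mathsf W}$ discounts them. We therefore add a correction to $V^{\mathsf W}$ that makes it an undiscounted supermartingale.

Let $f(x)=(\varepsilon e^x)^{1/2}$. By (20)–(21), $V^{\mathsf W}(y)\le Ce^y(1+(K-y)^+)$ for all $y$. Since $\varepsilon e^x=e^{C_1-(K-x)}$, there is a constant $C_2>0$ such that $\varepsilon T^{\mathsf W}_\sigma V^{\mathsf W}(x)\le C_2f(x)$ for all $x<K$. By (8), for such $x$,

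$$T^{\mathsf W}_\sigma V^{\mathsf W}(x)-V^{\mathsf W}(x)=\varepsilon T^{\mathsf W}_\sigma V^{\mathsf W}(x)-R^{\mathsf W}(\sigma(x))\le C_2f(x)-R^{\mathsf W}(\sigma(x)).$$

The linear function $-I(a)+N(a)/2$ equals $-I(a^{\mathsf H})$ at $a^{\mathsf H}$. By (3) and (10), there is thus a constant $C_3>0$ such that, for every rule $a$,

$$T^{\mathsf W}_af-f\le\big(-I(a^{\mathsf H})+C_3R^{\mathsf W}(a)\big)f.$$

Set $C_4=C_2/I(a^{\mathsf H})$ and $u=V^{\mathsf W}+C_4f$. The last two displays give, for $x<K$,

$$T^{\mathsf W}_\sigma u(x)-u(x)\le R^{\mathsf W}(\sigma(x))\,\big(C_3C_4f(x)-1\big).$$

The right side is nonpositive for $x<K'\triangleq\min\{K,\Lambda-2\log(C_3C_4)\}$. Note that $K-K'\le C$.

We next check that $V^{\mathsf W}\ge c/\varepsilon$ on $[K',\infty)$. For $x\in[K',K)$, inequality (21) gives $V^{\mathsf B}(x)\le C$. Lemma 3(ii) then gives $\pi^{\mathsf B}(\sigma(x))\ge c$, and hence $\pi^{\mathsf W}(\sigma(x))\ge c$. Under $\mathsf W$, the next task therefore raises the log-odds by at least $\ell_{\min}$ with probability at least $c$. Since $\delta\ge1/2$,

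$$V^{\mathsf W}(x)\ge c\inf_{y\ge x+\ell_{\min}}V^{\mathsf W}(y).$$

Applying this at most $\lceil(K-K')/\ell_{\min}\rceil$ times, and then (20), proves the claim.

Under $\mathsf W$, the process $u(L_t)$, stopped when $L_t$ first enters $[K',\infty)$, is a nonnegative supermartingale. Its value at that time is at least $c/\varepsilon$. For $x<K'$, the maximal inequality gives

$$q(x)\le C\varepsilon\,u(x)\le C\varepsilon\,(1+V^{\mathsf W}(x)).$$

For $x\ge K'$, we have $q(x)\le1\le C\varepsilon V^{\mathsf W}(x)$. This proves (27).

*Step 5 (combining the bounds).* Subtract (23) from (22) at $x=L_0$. The terms $\kappa(K-L_0)$ cancel, leaving

$$0\le\psi(L_0)\le\mu\log\phi(L_0)+C.\tag{28}$$

In particular, $\phi(L_0)\ge c$. On the other hand, (27) gives $\phi(L_0)\le C(1+\psi(L_0))$. Combined with (28), this yields

$$\phi(L_0)\le C+C\,(\log\phi(L_0))^+,$$

which forces $\phi(L_0)\le C$. Thus $cz\le q(L_0)\le Cz$.

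Inequality (28) now gives $\psi(L_0)\le C$, that is, $V^{\mathsf W}(L_0)\le Cb_0/\bar b_0$. Inequalities (22)–(23) give $|V^{\mathsf B}(L_0)-\kappa(K-L_0)|\le C$. Finally, $K-L_0=\log(1/z)+C_1$ and $z<e^{C_1}$. We may therefore replace $z$ by $\min\{1,z\}$, and $K-L_0$ by $\max\{0,\log(1/z)\}$, after adjusting the constants. Q.E.D.

## Appendix E: Extensions

**Proof of Proposition 1.** Let $v(b)$ be the unbiased Bayesian's minimal expected discounted loss from belief $b$. It is nonnegative, and it is concave as an infimum of affine functions of $b$.

*Step 1 (bounded loss).* The laws of $S$ under $\mathsf B$ and $\mathsf W$ differ. Otherwise, comparing the signals $(+,+)$ and $(-,+)$ would give

$$p\alpha^{\mathsf H}(\alpha^{\mathsf B}-\alpha^{\mathsf W})=\bar p\bar\beta^{\mathsf H}(\beta^{\mathsf B}-\beta^{\mathsf W}),\qquad p\bar\alpha^{\mathsf H}(\alpha^{\mathsf B}-\alpha^{\mathsf W})=\bar p\beta^{\mathsf H}(\beta^{\mathsf B}-\beta^{\mathsf W}).$$

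Then $\alpha^{\mathsf H}=\bar\beta^{\mathsf H}$, so the human signal would be uninformative, contradicting (2). Hence $h\triangleq\sum_s\sqrt{P^{\mathsf B}(s)P^{\mathsf W}(s)}<1$.

Consider the policy that uses $a^{\mathsf M}$ if $\mathsf B$ is at least as likely as $\mathsf W$ given the past signals $s^t=(s_1,\dots,s_t)$ alone, and uses $a^{\mathsf H}$ otherwise. Its expected loss on task $t+1$ is at most

$$\sum_{s^t}\min\{bP^{\mathsf B}(s^t),\bar bP^{\mathsf W}(s^t)\}\le\sqrt{b\bar b}\;h^t.$$

Thus $v(b)\le\sqrt{b\bar b}/(1-h)$ for every $\delta$.

*Step 2 (bounded exploration region).* Let $b_s$ and $b_{s,\theta}$ be the posteriors after observing $s$ and $(s,\theta)$. By the Bellman equation, the Bayesian's decision on signal $s$ follows the sign of

$$bg^{\mathsf B}(s)+\bar bg^{\mathsf W}(s)+\delta\big(bP^{\mathsf B}(s)+\bar bP^{\mathsf W}(s)\big)\big\{v(b_s)-\mathbb E[v(b_{s,\Theta})\mid s]\big\}.$$

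The term in braces is nonnegative by concavity. It is at most $v(b_s)\le C\sqrt{b\bar b}$, because likelihood ratios are bounded. The naive DM therefore always acts on $(+,+)$. She also uses $a^{\mathsf M}$ for $x\ge C$ and $a^{\mathsf H}$ for $x\le-C$.

Lemma 4 now applies with a threshold $K$ that does not depend on $\delta$. It gives the conclusions of Theorem 1 and, by (16), the bound $q(L_0)\ge c$ when $p>p^{\mathsf W}$. Lemma 5 and Step 1 of the proof of Theorem 2 give the lower bound $\rho$. Q.E.D.

**Proof of Theorem 4.** Condition (c) is Lemma 1(i), and Lemma 1(ii) follows from it as before. Condition (b) gives Lemma 1(iii). Conditions (a)–(b) give

$$\sum_sa^{\mathsf H}(s)g^{\mathsf B}(s)=\sum_sa^{\mathsf H}(s)g^{\mathsf W}(s)>0,$$

which is what (15) requires and which implies $a^{\mathsf M}\neq0$. Condition (a) also makes all weights in (3) positive and gives $R^{\mathsf W}(a^{\mathsf M})>0$. Besides finiteness and full support, these are the only properties of the signals used in the proofs of Lemmas 2–6 and Theorems 1–3. The thresholds $p^\Gamma$ enter those proofs only through the signs of $D^\Gamma(a^{\mathsf M})$. Q.E.D.

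## References

Bohren, J. A. and Hauser, D. N. (2021), 'Learning with heterogeneous misspecified models: Characterization and robustness', *Econometrica* **89**(6), 3025–3077.

Chernoff, H. (1959), 'Sequential design of experiments', *The Annals of Mathematical Statistics* **30**(3), 755–770.

Dai, X., Chen, D. and Qian, Y. (2026), 'Dynamic decision-making under model misspecification: A stochastic stability approach', arXiv:2602.17086.

de Véricourt, F. and Gurkan, H. (2023), 'Is your machine better than you? You may never know', *Management Sci.*, doi:10.1287/mnsc.2023.4791.

Durrett, R. (2019), *Probability: Theory and Examples*, 5 edn, Cambridge University Press, Cambridge, UK.

Esponda, I. and Pouzo, D. (2016), 'Berk–Nash equilibrium: A framework for modeling agents with misspecified models', *Econometrica* **84**(3), 1093–1130.

Esponda, I., Pouzo, D. and Yamamoto, Y. (2021), 'Asymptotic behavior of Bayesian learners with misspecified models', *Journal of Economic Theory* **195**, 105260.

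Fudenberg, D. and He, K. (2026), 'Patient learning in endogenous environments', arXiv:2611.37896.

Fudenberg, D., Lanzani, G. and Strack, P. (2021), 'Limit points of endogenous misspecified learning', *Econometrica* **89**(3), 1065–1098.

Fudenberg, D., Romanyuk, G. and Strack, P. (2017), 'Active learning with a misspecified prior', *Theoretical Economics* **12**(3), 1155–1189.

Glicksberg, I. L. (1952), 'A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points', *Proceedings of the American Mathematical Society* **3**(1), 170–174.

Gut, A. (2009), *Stopped Random Walks*, Springer, New York, NY.

Harrison, J. M., Keskin, N. B. and Zeevi, A. (2012), 'Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution', *Management Sci.* **58**(3), 570–586.

Kemperman, J. (1974), 'The oscillating random walk', *Stochastic Processes and their Applications* **2**(1), 1–29.

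Lai, T. L. and Robbins, H. (1985), 'Asymptotically efficient adaptive allocation rules', *Advances in Applied Mathematics* **6**(1), 4–22.

Loynes, R. M. (1962), 'The stability of a queue with non-independent inter-arrival and service times', *Proceedings of the Cambridge Philosophical Society* **58**(3), 497–520.

Nyarko, Y. (1991), 'Learning in mis-specified models and the possibility of cycles', *Journal of Economic Theory* **55**(2), 416–427.

O'Donoghue, T. and Rabin, M. (1999), 'Doing it now or later', *American Economic Review* **89**(1), 103–124.

Piccione, M. and Rubinstein, A. (1997), 'On the interpretation of decision problems with imperfect recall', *Games and Economic Behavior* **20**(1), 3–24.

Strotz, R. H. (1955), 'Myopia and inconsistency in dynamic utility maximization', *The Review of Economic Studies* **23**(3), 165–180.
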